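# A Sufficient Condition for Restoring Identifiable Sparse Vectors on Random Supports in Polynomial Time with Large Cumulative Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies sparse recovery when the cumulative coherence is large. Let $A$ have $n$ unit columns and put $L=1+\mu_1(n-1)$. Call a support $\lambda$-identifiable if $\|A(x-x')\|_2^2\ge\lambda\|x-x'\|_2^2$ for every $x$ on it and every $x'$ at least as sparse as $x$. For $s\le cn(\lambda/(L\log^2n))^7$, we give a polynomial-time algorithm that stably recovers all vectors on all $\lambda$-identifiable supports of size $s$, outside a $1/n$ fraction of the supports of that size. Neither small coherence nor separation of the support is assumed.

If $k$ and $L$ are fixed and any $2k$ columns are uniformly well conditioned, exact recovery holds on most supports of size $o(n^{k/(k+1)})$. In the same class, bounded signals on random supports of density $p$ are recovered from noiseless data with expected $\ell_1$ error $O(p^{k+1}n)$. No decoder improves either order over this class. The $\ell_1-\ell_2$-minimization model attains the same error bound if, in addition, $\mu_1(k)$ is small. On oversampled Fourier matrices it fails for random signed signals once $s\gg\sqrt n$, whereas our algorithm reaches $s=n^{1-o(1)}$.

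**Keywords:** Cumulative Coherence, $\ell_0$-minimization, $\ell_1-\ell_2$-minimization, Random Support, Percolation.

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in R^n$ from data $y=Ax+v$, where $A\in R^{m\times n}$ has unit columns and $v$ is noise. The ideal decoder is the $\ell_0$-minimization model

$$\min_z\|z\|_0\qquad subject\ to\qquad\|y-Az\|_2\le\epsilon.$$

This problem is NP-hard [2], even when the coherence is a small constant [3]. Its usual substitute, $\ell_1$-minimization, performs poorly on strongly correlated columns. For such matrices, Yin, Lou, He and Xin [4] advocated the model

$$\min_z\|z\|_1-\|z\|_2\qquad subject\ to\qquad\|y-Az\|_2\le\epsilon.\tag{1}$$

Cumulative coherence conditions were given for $\ell_1$-minimization in [5, 6], and for (1) by Xie, Zhang and Xie [1]. Tran and Webster [7] compare the two models through the null space property. The conditions in [1, 5, 6] all force $\mu_1(s)\le1$. For an oversampled dictionary this may fail at $s=2$, however large $n$ is.

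Larger sparsity is known under other assumptions. The results of [8, 9] use random supports and signs, and need coherence tending to zero. The convolutional theory of [10] imposes a coherence bound on each stripe. The results of [11, 12] allow high coherence but need separated supports. Chandrasekaran, Meka and Stavropoulos [13] treat arbitrary matrices with random supports and obtain small prediction error from a number of rows polynomial in $s$.

This paper asks whether an efficient method can recover what the $\ell_0$ criterion stably identifies on coherent matrices. We answer yes for most supports, up to a sparsity that is within a polynomial in $L$, $1/\lambda$ and $\log n$ of $n$ (Theorems 1 and 2). With random signs and a known bound on the dynamic range, the operator norm can replace $L$ for support recovery. Theorem 3 treats linear sparsity and compressible signals when $L$ is bounded. Theorem 4 turns a small-coherence condition of order $k$ into an error exponent for (1). Theorem 5 proves optimality of the exponents in $k$, and Theorem 6 separates our algorithms from (1).

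The counting of clusters comes from the threshold proofs for quantum codes in [14, 15]. Maintaining an optimum while an instance grows is in the spirit of iterative compression [16]. The pruning step in Theorem 3 is a fractional form of model-based thresholding [17].

Section 2 contains definitions and lemmas, Section 3 contains the main results, and Section 4 concludes.

**Notations:** $[n]=\{1,\dots,n\}$ and $G=A^TA$. The vector $x_U$ agrees with $x$ on $U$ and vanishes elsewhere. $G_{UU}$ is a principal submatrix, and $\|A\|$ is the operator norm. We measure cost by the number of linear programs of polynomial size. Our iterations reuse fixed constraint matrices, so for rational data the bit lengths grow polynomially with the number of rounds.

## 2 Preliminary

**Definition 1** ([5]) *The cumulative coherence of $A$ is*

$$\mu_1(s)=\max_{i\in[n]}\ \max_{|U|=s,\ i\notin U}\ \sum_{j\in U}|G_{ij}|.$$

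Thus $L=1+\mu_1(n-1)$ is the largest absolute row sum of $G$.

**Definition 2** *Let $0<\lambda\le1$. A set $S$ is $(k,\lambda)$-identifiable if*

$$\|A(x-x')\|_2^2\ge\lambda\|x-x'\|_2^2\quad\text{whenever }\operatorname{supp}x\subset S,\ \ \|x'\|_0\le\|x\|_0\le k.$$

*It is $\lambda$-identifiable if this holds for every $k$.*

This is the stability of the $\ell_0$ criterion on $S$: a competitor that is at least as sparse and nearly fits the data must be near $x$. By continuity, it is equivalent to $G_{KK}\succeq\lambda I$ for all $K=U\cup U'$ with $U\subset S$ and $|U'|\le|U|\le k$. It passes to subsets. Every set is $(k,\lambda)$-identifiable if

$$G_{KK}\succeq\lambda I\qquad\text{for all }|K|\le2k.\tag{2}$$

**Definition 3** *A random set $S\subset[n]$ has density at most $p$ if $P(U\subset S)\le p^{|U|}$ for all $U$.*

Examples are independent selection with probability $p$, and a uniformly random set of size $s=pn$.

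For a threshold $0<\theta<1$, write $G=H+W$, where $H$ keeps the entries of modulus greater than $\theta$. Put $N(i)=\{j:H_{ij}\ne0\}$, so that $i\in N(i)$. Let $D$ be an upper bound on all $|N(i)|$, and put

$$M=(2eD^2)^3.$$

Both $D=L/\theta$ and $D=\|A\|^2/\theta^2$ are valid choices.

Call distinct $i,j$ *adjacent* if $N(i)\cap N(j)\ne\emptyset$. Distances, connected sets and components refer to this graph. A closed neighborhood has at most $D^2$ vertices, and each $N(i)$ is a clique.

**Lemma 1** ([18]) *In a graph of maximum degree at most $\Delta$, where $\Delta\ge2$, a vertex lies in at most $(e\Delta)^{r}$ connected sets of size at most $r$.*

These sets can be listed in polynomial time per set by growing them one vertex at a time.

**Lemma 2** *Let $\theta\le\lambda/(4k)$ and $\kappa=6k/\lambda$. Suppose that $\operatorname{supp}x$ is $(k,\lambda)$-identifiable. Let $K$ be a component of $\operatorname{supp}x\cup\operatorname{supp}w$ with $\|w_K\|_0\le\|x_K\|_0\le k$. Then $h=x-w$ satisfies*

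$$\|h_K\|_\infty\le\frac\kappa2\|(Hh)_K\|_\infty.$$

**Proof:** We have $G_{KK}\succeq\lambda I$ and $\|W_{KK}\|\le2k\theta\le\lambda/2$, so $H_{KK}\succeq(\lambda/2)I$. Since $K$ is a component, $Hh$ agrees with $H_{KK}h_K$ on $K$. Hence $\|h_K\|_2\le(2/\lambda)\sqrt{2k}\,\|(Hh)_K\|_\infty$. □

**Definition 4** *A set $S$ is $k$-scattered if no connected set $K$ satisfies $|K\cap S|\ge\max\{k+1,|K|/3\}$.*

**Lemma 3** *Let $S$ have density at most $p$, where $Mp\le1/2$. Let $a_{jl}\in[0,1]$ be fixed numbers with $\sum_la_{jl}\le D$ for each $j\in[n]$. With probability at least $1-3n(Mp)^{k+1}$, the set $S$ is $k$-scattered and $\sum_{l\in S}a_{jl}\le k+1$ for all $j$.*

**Proof:** By Lemma 1, there are at most $n(eD^2)^{3r}2^{3r}=nM^r$ pairs consisting of a connected set of size at most $3r$ and an $r$-element subset of it. Thus $S$ fails to be $k$-scattered with probability at most

$$\sum_{r\ge k+1}n(Mp)^r\le2n(Mp)^{k+1}.$$

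Fix $j$. Let $X$ be the sum of $a_{jl_0}\cdots a_{jl_k}$ over ordered tuples of distinct elements of $S$. Then $EX\le(Dp)^{k+1}$. If $\sigma=\sum_{l\in S}a_{jl}>k+1$, then $X\ge\sigma(\sigma-1)\cdots(\sigma-k)\ge1$. Markov's inequality and a union bound over $j$ finish the proof. □

## 3 Main result

The following lemma solves an $\ell_0$-minimization problem globally. The constraints are inserted one at a time, and an unknown scattered solution forces each update to be local.

**Lemma 4** *Let $u\in R^n$ and $\delta\ge0$ be given. Suppose that $\|u-Hx\|_\infty\le\delta$ for some $x$ supported on a $k$-scattered set $S$. Then a global solution $w$ of*

$$\min_z\|z\|_0\qquad subject\ to\qquad\|u-Hz\|_\infty\le\delta$$

*can be found with at most $nM^{k+1}$ linear programs. If $S$ is also $(k,\lambda)$-identifiable and $\theta\le\lambda/(4k)$, then $\|w-x\|_\infty\le\kappa\delta$.*

**Proof:** Let $(P_j)$ be the problem with only the first $j$ rows constrained. The vector $x$ is feasible for every $(P_j)$, and $0$ solves $(P_0)$.

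Let $Z$ contain the supports of $z$ and $z'$, and let $K$ be a component of $Z$. Each clique $N(l)\cap Z$ is contained in $K$ or disjoint from it. Therefore

$$\big(H(z'_K+z_{K^c})\big)_l=\begin{cases}(Hz')_l,&N(l)\cap K\ne\emptyset,\\(Hz)_l,&N(l)\cap K=\emptyset.\end{cases}\tag{3}$$

So exchanging a component between two feasible vectors preserves feasibility. In particular, if $z$ solves some $(P_j)$ and $Z$ also contains $\operatorname{supp}x$, then

$$\|z_K\|_0\le\|x_K\|_0.\tag{4}$$

Now let $z$ be the computed solution of $(P_{j-1})$, let $z'$ be any solution of $(P_j)$, and take

$$Z=\operatorname{supp}x\cup\operatorname{supp}z\cup\operatorname{supp}z'.$$

Applying (4) to both $z$ and $z'$ gives $|K|\le3\|x_K\|_0\le3|K\cap S|$ for every component $K$. Since $S$ is $k$-scattered, $|K\cap S|\le k$ and $|K|\le3k$.

If $N(j)\cap Z=\emptyset$, then $(Hz)_j=(Hz')_j$, so $z$ solves $(P_j)$. Otherwise, let $K$ be the component meeting $N(j)$. By (3), the vector $z''=z'_K+z_{K^c}$ is feasible for $(P_j)$. Also, $z_K+z'_{K^c}$ is feasible for $(P_{j-1})$, so $\|z_{K^c}\|_0\le\|z'_{K^c}\|_0$. Hence $z''$ solves $(P_j)$.

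It therefore suffices to test $\operatorname{supp}z$ and the sets $(\operatorname{supp}z\setminus K)\cup U$, where $K$ is connected, $K$ meets $N(j)$, $|K|\le3k$ and $U\subset K$. There are at most $1+DM^k\le M^{k+1}$ candidates. One linear program decides whether a candidate supports a feasible vector, and we keep such a vector on a smallest successful candidate. After $n$ steps we obtain $w$.

For the last assertion, let $K$ be a component of $\operatorname{supp}x\cup\operatorname{supp}w$. By (4) and scatteredness, $\|w_K\|_0\le\|x_K\|_0\le k$. Lemma 2 applies, with $\|H(x-w)\|_\infty\le2\delta$. □

Theorem 1 removes the interference of the weak entries $W$ by iteration. The signal and the noise may be chosen after the support is drawn.

**Theorem 1** *Let $k\ge1$, $0<\lambda\le1$, $\theta=\lambda/(400k^2)$ and $D=L/\theta$. Let $S$ have density at most $p$, where $Mp\le1/2$. There is an algorithm with input $(A,y,k,\lambda,\epsilon)$, using at most $nM^{k+1}$ linear programs per round, for which the following holds with probability at least $1-3n(Mp)^{k+1}$.*

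*If $S$ is $(k,\lambda)$-identifiable, then for every $x$ supported on $S$ and every $y=Ax+v$ with $\|A^Tv\|_\infty\le\epsilon$, the output $z^t$ of round $t$ satisfies*

$$\operatorname{supp}z^t\subset\operatorname{supp}x,\qquad\|z^t-x\|_\infty\le\frac{6k}\lambda\big(2^{-t}\|A^Ty\|_\infty+5\epsilon\big).\tag{5}$$

*If $\epsilon=0$, then $x$ is found exactly after $O(\log(2kLR/\lambda))$ rounds, where $R$ is the ratio of its largest to its smallest nonzero magnitude.*

**Proof:** Apply Lemma 3 with $a_{jl}=|W_{jl}|/\theta$. With the stated probability, $S$ is $k$-scattered and

$$\|Wh\|_\infty\le2k\theta\|h\|_\infty\qquad\text{whenever }\operatorname{supp}h\subset S.\tag{6}$$

For such $h$, the components of $\operatorname{supp}h$ have size at most $k$. Lemma 2 with $w=0$ and (6) give

$$\|h\|_\infty\le\frac\kappa2\big(\|Gh\|_\infty+2k\theta\|h\|_\infty\big).$$

Since $\kappa k\theta=6/400$, it follows that $\|h\|_\infty\le\kappa\|Gh\|_\infty$. Thus the columns in $S$ are independent, and $\|x\|_\infty\le\tau_0:=\kappa(\|A^Ty\|_\infty+\epsilon)$.

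Set $z^0=0$ and $\tau_{t+1}=\tau_t/2+2\kappa\epsilon$. Suppose that $\operatorname{supp}z^t\subset\operatorname{supp}x$ and $\|z^t-x\|_\infty\le\tau_t$. Put

$$u=A^Ty-Wz^t,\qquad\delta=2k\theta\tau_t+\epsilon.$$

Then $u-Hx=W(x-z^t)+A^Tv$, so $\|u-Hx\|_\infty\le\delta$ by (6). Lemma 4 produces $w$ with $\|w-x\|_\infty\le\kappa\delta$.

Define $z^{t+1}$ by setting to zero the entries of $w$ of modulus at most $\kappa\delta$. Its support lies in $\operatorname{supp}x$, and

$$\|z^{t+1}-x\|_\infty\le2\kappa\delta\le\tau_{t+1}.$$

Since $\tau_t\le2^{-t}\tau_0+4\kappa\epsilon$, we obtain (5).

If $\epsilon=0$, test after each round whether $Az=y$ has a solution supported on $\operatorname{supp}z^t$. By independence, any such solution is $x$. One exists as soon as $\tau_t$ is below the smallest nonzero magnitude of $x$, and $\tau_t\le2^{-t}\kappa L\|x\|_\infty$. □

The bound $\|v\|_2\le\epsilon$ implies the noise condition of Theorem 1. A suitable choice of $k$ now makes the cost polynomial at nearly linear sparsity.

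**Theorem 2** *There is an absolute constant $c>0$ with the following properties. Let $n\ge2$, and let $S$ be a uniformly random set of size $s\ge1$.*

*(i) Suppose that*

$$s\le cn\Big(\frac{\lambda}{L\log^2n}\Big)^7.$$

*Then the conclusion of Theorem 1 holds with probability at least $1-1/n$, for some $k\le\lceil\log_2n\rceil$ and with at most $n^{15}$ linear programs per round. In particular, outside the exceptional event, all vectors on $S$ are recovered whenever $S$ is $\lambda$-identifiable.*

*(ii) Given $S$, let the entries of $x$ on $S$ have fixed magnitudes in a known interval $[1,R]$ and independent uniform signs, and let $x$ vanish elsewhere. Suppose that*

$$s\le cn\Big(\frac{\lambda}{R\|A\|\log^3n}\Big)^{14},\qquad\|A^Tv\|_\infty\le\frac{c\lambda}{\log n}.$$

*There is an algorithm using at most $n^{15}$ linear programs such that, outside an event of probability $2/n$, it returns $S$ whenever $S$ is $\lambda$-identifiable.*

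**Proof:** (i) Let $M_0$ be the value of $M$ at $k=\lceil\log_2n\rceil$. For small $c$ we have $1/n\le p=s/n\le M_0^{-7/6}$, and so $400^6\le M_0\le n$. Choose

$$k=\lceil12\log n/\log M_0\rceil\le\lceil\log_2n\rceil.$$

Then $M\le M_0$, and

$$3n(Mp)^{k+1}\le3nM_0^{-(k+1)/6}\le1/n,\qquad nM^{k+1}\le n^{13}M_0^2\le n^{15}.$$

(ii) Use $\theta=\lambda/(400k^2R\sqrt{\log2n})$ and $D=\|A\|^2/\theta^2$. Define $M_0$ and $k$ as in (i). The same estimates hold, because $M_0^{7/6}=O((R\|A\|\log^3n/\lambda)^{14})$.

Apply Lemma 3 with $a_{jl}=W_{jl}^2/\theta^2$. Except with probability $1/n$, the set $S$ is $k$-scattered and $\sum_{l\in S}W_{jl}^2\le2k\theta^2$ for all $j$. Except with a further probability $1/n$, Hoeffding's inequality gives

$$\|Wx\|_\infty\le3kR\theta\sqrt{\log2n}=\frac{3\lambda}{400k}.$$

For small $c$ the noise satisfies $\|A^Tv\|_\infty\le\lambda/(25k)$. Hence $\|A^Ty-Hx\|_\infty\le\lambda/(18k)$. Lemma 4 yields $w$ with $\|w-x\|_\infty\le1/3$, and $S=\{i:|w_i|>1/2\}$. □

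At a constant density $p$, some parts of the support may be too crowded to identify. We show next that they do not spoil the rest. Let $B_i$ be the ball of radius $2k$ about $i$, and put

$$b=(L/\theta)^{4k},\qquad\zeta=8k\theta,\qquad V_{il}=\max\{|W_{jj'}|:j\in B_i,\ j'\in B_l\}.$$

Then $|B_i|\le b$. The matrix $V$ is symmetric, its entries are at most $\theta$, and its row sums are at most $b^2L$.

**Lemma 5** *Every set $S$ has a subset $S^\circ$, defined by a fixed rule, such that*

$$|S^\circ\cap B_j|\le k,\qquad\sum_{l\in S^\circ}V_{jl}\le\zeta\qquad\text{for all }j.\tag{7}$$

*If $S$ has density at most $p$, then $P(i\in S\setminus S^\circ)\le Cp^{k+1}$ for every $i$, where $C$ depends only on $k,\theta,L$.*

**Proof:** Put $\beta=b^2L/\theta$. For $t\ge1$ define

$$Q_{j,t}=\{l:2^{-t}\theta<V_{jl}\le2^{1-t}\theta\},\qquad r_{j,t}=kt+\lceil|Q_{j,t}|/\beta\rceil.$$

Note that $\sum_t2^{-t}|Q_{j,t}|\le\beta$. Delete from $S$ every $B_j$ with $|S\cap B_j|>k$, and every $Q_{j,t}$ with $|S\cap Q_{j,t}|>r_{j,t}$. The remaining set $S^\circ$ satisfies (7), because

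$$\sum_t2^{1-t}\theta r_{j,t}\le(4k+4)\theta\le\zeta.$$

If $e\beta p>1/4$, then $P(i\in S)\le p\le(4e\beta)^kp^{k+1}$. So assume that $e\beta p\le1/4$.

The probability that $i\in S$ is deleted with a ball is at most $b^{k+1}p^{k+1}$. For $i\in Q_{j,t}$, the probability that $i\in S$ is deleted with $Q_{j,t}$ is at most

$$p\binom{|Q_{j,t}|}{r_{j,t}}p^{r_{j,t}}\le p(e\beta p)^{r_{j,t}}\le p(e\beta p)^{kt}.$$

By symmetry of $V$, there are at most $2^t\beta$ such indices $j$ for each $t$. Summing over $j$ and $t$ gives at most $4\beta p(e\beta p)^k$. □

**Theorem 3** *Fix $k$, $\lambda$ and $q\in\{1,2\}$, and define $S^\circ$ with $\theta=\lambda/(400k^2)$. There is an algorithm, independent of $S$ and polynomial-time per round, with the following property. For every $S$, every $(k,\lambda)$-identifiable $\Gamma\subset S^\circ$, every $x\in R^n$ and every $y=Ax+v$,*

$$\|z^t-x\|_q\le2^{-t}\|x\|_q+C\big(\|x_{\Gamma^c}\|_q+\|A^Tv\|_q\big).\tag{8}$$

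*In particular, suppose that (2) holds, $v=0$, $S$ has density at most $p$, and $x$ is supported on $S$ with $\|x\|_\infty\le1$. Then*

$$E\limsup_{t\to\infty}\|z^t-x\|_q^q\le C'p^{k+1}n.\tag{9}$$

*The constants $C,C'$ depend only on $k,\lambda,L$.*

**Proof:** Start from $z^0=0$. A round maps $z$ to $z^+$ in two steps.

First, for each $i$, minimize

$$\max_{\operatorname{dist}(i,j)\le2k-1}|(A^Ty-Wz-Hw)_j|$$

over the vectors $w$ whose support lies in $B_i$, has size at most $k$, and is $(k,\lambda)$-identifiable. Record $u_i=w_i$. For fixed $k$, the admissible supports can be listed in polynomial time, and each requires one linear program.

Second, maximize $\sum_i\omega_i|u_i|^q$ over $\omega\in[0,1]^n$ subject to $V\omega\le\zeta$ entrywise. Put $z_i^+=\omega_iu_i$.

To analyze the first step, write

$$x'=x_\Gamma,\qquad\xi=Gx_{\Gamma^c}+A^Tv,\qquad\tilde\xi_i=\max_{j\in B_i}|\xi_j|.$$

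Then $A^Ty-Wz-Hx'=W(x'-z)+\xi$. By (7), the vector $x'_{B_i}$ is admissible, and $Hx'_{B_i}$ agrees with $Hx'$ on the tested rows. Its objective value is therefore at most $\delta_i=(V|x'-z|)_i+\tilde\xi_i$. So the minimizer $w$ satisfies $|H(w-x'_{B_i})|\le2\delta_i$ on those rows.

If $i$ lies in $\operatorname{supp}w\cup\operatorname{supp}x'_{B_i}$, its component has at most $2k$ vertices, all of which are tested. Both supports are identifiable, so Lemma 2 applies, with the two vectors exchanged if necessary. If $i$ lies in neither support, then $u_i=x_i'=0$. In either case,

$$d_i:=|u_i-x_i'|\le\kappa\big((V|x'-z|)_i+\tilde\xi_i\big).\tag{10}$$

For weights $\pi\in[0,1]^n$, write $\|g\|_{q,\pi}^q=\sum_i\pi_i|g_i|^q$. Products of vectors are entrywise. We prove by induction that there are $\pi$ and $g\ge0$ with

$$|x'-z^t|\le\pi g,\qquad V\pi\le2\zeta,\qquad\|g\|_{q,\pi}\le\rho_t,\tag{11}$$

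where $\rho_0=\|x'\|_q$ and $\rho_{t+1}=\rho_t/2+2\kappa\|\tilde\xi\|_q$. For $t=0$, take $\pi=1_\Gamma$ and $g=|x'|$.

Assume (11) and put $\pi^+=\max\{\omega,1_\Gamma\}$, so that $V\pi^+\le2\zeta$. Hölder's inequality and the symmetry of $V$ give

$$\|V(\pi g)\|_{q,\pi^+}^q\le(2\zeta)^{q-1}\sum_{i,l}\pi_i^+V_{il}\pi_lg_l^q\le(2\zeta\rho_t)^q.$$

By (10), $\|d\|_{q,\pi^+}\le\kappa(2\zeta\rho_t+\|\tilde\xi\|_q)$.

The vector $1_\Gamma$ is feasible in the second step. The optimality of $\omega$ thus gives

$$\sum_{i\in\Gamma}(1-\omega_i)|u_i|^q\le\sum_{i\notin\Gamma}\omega_i|u_i|^q\le\|d\|_{q,\pi^+}^q.$$

Put $g^+=d+1_\Gamma(1-\omega)|u|$. Then $|x'-z^+|\le\pi^+g^+$ and $\|g^+\|_{q,\pi^+}\le2\|d\|_{q,\pi^+}$. Since $4\kappa\zeta=192/400<1/2$, this proves (11) for $t+1$.

It follows that $\|x'-z^t\|_q\le2^{-t}\|x\|_q+4\kappa\|\tilde\xi\|_q$. Moreover,

$$\|\tilde\xi\|_q\le b\big(L\|x_{\Gamma^c}\|_q+\|A^Tv\|_q\big).$$

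This proves (8). For (9), take $\Gamma=S^\circ$, note that $\|x_{\Gamma^c}\|_q^q\le|S\setminus S^\circ|$, and use Lemma 5. □

When $\mu_1(k)$ is small, the $\ell_1-\ell_2$-minimization model achieves the same exponent.

**Theorem 4** *Suppose that $\gamma=1-2\mu_1(k)-\sqrt{\mu_1(k)/k}>0$, and define $S^\circ$ with $\theta=\gamma/(32k)$. For every $S$ and $x$, every solution $\overline x$ of (1) with $y=Ax$ and $\epsilon=0$ satisfies*

$$\|\overline x-x\|_1\le\frac4\gamma\|x_{(S^\circ)^c}\|_1.$$

*If $S$ has density at most $p$ and $x$ is supported on $S$ with $\|x\|_\infty\le1$, the expected error is at most $C(k,\gamma,L)p^{k+1}n$.*

**Proof:** Put $\Gamma=S^\circ$ and $h=\overline x-x$. Since $Gh=0$, we have $|h_i|\le\sum_{j\ne i}|G_{ij}||h_j|$. By (7), $\sum_{i\in\Gamma\setminus\{j\}}|G_{ij}|\le\mu_1(k)+\gamma/4$ for every $j$. Hence

$$\|h_\Gamma\|_1\le(\mu_1(k)+\gamma/4)\|h\|_1.$$

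Choose $i$ with $|h_i|=\|h\|_\infty$. In row $i$ of $G$, let $a$ be the $k$th largest off-diagonal modulus and $\sigma$ the sum of the $k$ largest. Then $|h_i|\le(\sigma-ka)|h_i|+a\|h\|_1$. Since $ka\le\sigma\le\mu_1(k)<1$,

$$\|h\|_\infty\le\frac{a}{1-\sigma+ka}\|h\|_1\le\frac{\mu_1(k)}k\|h\|_1.$$

Thus $\|h\|_2\le\sqrt{\mu_1(k)/k}\,\|h\|_1$.

As in [1], minimality gives $\|x+h\|_1\le\|x\|_1+\|h\|_2$. Splitting over $\Gamma$ and its complement, we obtain

$$\|h\|_1\le2\|h_\Gamma\|_1+\|h\|_2+2\|x_{\Gamma^c}\|_1\le(1-\gamma/2)\|h\|_1+2\|x_{\Gamma^c}\|_1.$$

This is the first assertion, and Lemma 5 gives the second. □

The hypothesis of [1, Theorem 1] at sparsity $k$ forces $k\ge24$ and $\mu_1(k)<1/3$, so it implies $\gamma>0$.

Under (2), with $k,\lambda,L$ fixed, Theorem 1 gives exact recovery with probability tending to one when $pn=o(n^{k/(k+1)})$. The next theorem shows that this range and (9) are optimal. A *signed Bernoulli vector* has independent entries equal to $0,1,-1$ with probabilities $1-p,p/2,p/2$.

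**Theorem 5** *Let $2k+2$ divide $n$. There is a matrix with $L=2$ that satisfies (2) with $\lambda=2/(2k+1)$ and has the following property. For a signed Bernoulli vector $x$ with $p\le1/2$, every estimate $\hat x$ computed from $Ax$ satisfies, for $q\in\{1,2\}$,*

$$E\|\hat x-x\|_q^q\ge\frac n2\Big(\frac p4\Big)^{k+1},\qquad P(\hat x=x)\le\exp\Big(-\frac{n(p/4)^{k+1}}{2k+2}\Big).$$

**Proof:** Let the columns form regular simplices with $2k+2$ vertices in mutually orthogonal subspaces. Inner products within a simplex equal $-1/(2k+1)$. This gives the values of $L$ and $\lambda$, and each simplex sums to zero.

On one simplex, consider the pattern equal to $1$ on the first half and $0$ on the second, and the pattern equal to $0$ on the first half and $-1$ on the second. They give the same data. Each has probability $a=(p(1-p)/2)^{k+1}\ge(p/4)^{k+1}$.

Condition on the set of simplices carrying one of these patterns, and on all other entries. The data are then fixed, while the patterns are independent and uniform. Each coordinate of such a simplex contributes at least $2^{-q}$ to the conditional expected error. The total expectation is therefore at least $2an2^{-q}\ge an/2$. If $T$ is the number of these simplices, the probability of exact recovery is at most $E2^{-T}=(1-a)^{n/(2k+2)}$. □

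Finally, we compare the methods on an oversampled Fourier matrix. Fix an integer $F\ge40$, let $n=FN$, and put $\chi(t)=\exp(2\pi\sqrt{-1}\,t/n)$. Let $A$ consist of $2N-1$ weighted sine and cosine rows, with

$$G_{ij}=\Big|\frac1N\sum_{f=0}^{N-1}\chi(f(i-j))\Big|^2=\sum_{|f|<N}\frac{N-|f|}{N^2}\chi(f(i-j)).$$

Knowing $Ax$ is equivalent to knowing the Fourier coefficients of $x$ at the frequencies $|f|<N$.

**Theorem 6** *For these matrices, the following hold as $n\to\infty$.*

*(i) We have $L=F$, and (2) holds with $\lambda=(8kF)^{-4k}$ whenever $N\ge8k$. Thus (9) holds for every fixed $k$. If $S$ has density at most $\exp(-C_F\sqrt{\log n\log\log n})$, then with probability at least $1-1/n$ Theorem 1 recovers all vectors on $S$, using $n^{O_F(1)}$ linear programs per round.*

*(ii) Let $x$ be a signed Bernoulli vector with $p\sqrt n\to\infty$. With probability tending to one, every solution of (1) with $y=Ax$ and $\epsilon=0$ satisfies $\|\overline x-x\|_1\ge p^2n/9$.*

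**Proof:** (i) The entries of $G$ are nonnegative and each row sums to $F$. Conditioning bounds of this type are known [19, 20], and we include a short interpolation proof.

Let $h$ be supported on $K$ with $|K|\le2k$, and fix $i\in K$. For $j\in K\setminus\{i\}$, let $\alpha_j$ be the distance from $(j-i)/n$ to the integers, and put

$$f_j=\min\{\lfloor N/(8k)\rfloor,\lfloor1/(2\alpha_j)\rfloor\}.$$

Then $1/(16kF)\le f_j\alpha_j\le1/2$, so $|1-\chi(f_j(j-i))|\ge1/(4kF)$. With $J=\lceil N/4\rceil$, define

$$\Phi(t)=\Big(\frac1J\sum_{f=0}^{J-1}\chi(f(t-i))\Big)\prod_{j\in K\setminus\{i\}}\frac{\chi(f_j(t-i))-\chi(f_j(j-i))}{1-\chi(f_j(j-i))}.$$

This polynomial equals $1$ at $i$ and vanishes on the rest of $K$. Its frequencies lie in $[0,N/2]$, and its coefficient vector has $\ell_2$ norm at most $J^{-1/2}(8kF)^{2k-1}$. The weights in $G$ are at least $1/(2N)$ at those frequencies. The Cauchy–Schwarz inequality applied to $h_i=\sum_t\Phi(t)h_t$ gives

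$$|h_i|^2\le8(8kF)^{4k-2}\|Ah\|_2^2.$$

Summing over $i\in K$ proves (2).

Now take $k=\lceil\sqrt{\log n/\log\log n}\,\rceil$ in Theorem 1. Then $\log M=O_F(\sqrt{\log n\log\log n})$ and $M^{k+1}=n^{O_F(1)}$. For large $C_F$ we have $3n(Mp)^{k+1}\le1/n$.

(ii) Let $\Psi$ be the de la Vallée Poussin kernel on $[0,1]$. It has degree below $2N$, Fourier coefficients equal to $1$ for $|f|\le N$, and $\int_0^1|\Psi|\le3$. Put $\psi_t=\Psi(t/n)/n$.

Call $d$ a *dipole* if it has entries $1$ and $-1$ at two consecutive positions and vanishes elsewhere. Then $A(\psi*d)=Ad$, and Bernstein's inequality gives

$$\|\psi*d\|_1\le\frac1n\int_0^1|\Psi'|\le\frac{12\pi}F<1.$$

Suppose that $x$ has $s\ge36$ nonzero entries and contains $T$ disjoint dipoles. Replace each such $d$ by $\psi*d$, obtaining a feasible vector $x'$. Then

$$\|x'\|_1\le s-T,\qquad\|x'\|_2\ge\frac{\langle x',x\rangle}{\sqrt s}\ge\frac{s-3T}{\sqrt s}\ge\sqrt s-\frac T2.$$

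So the objective of (1) at $\overline x$ is at least $T/2$ below its value at $x$. The objective is $1$-Lipschitz in the $\ell_1$ norm, since its derivatives with respect to the magnitudes lie in $[0,1]$. Hence $\|\overline x-x\|_1\ge T/2$.

Among $\lfloor n/2\rfloor$ disjoint consecutive pairs, the number of dipoles is binomial with success probability $p^2/2$. With probability tending to one it is $(1+o(1))p^2n/4$, and then $s\ge2T\ge36$. □

For this particular matrix, Prony's method also recovers sparse vectors from noiseless data. Theorems 1–3 use no such algebraic structure.

## 4 Conclusion

On random supports, efficient recovery does not require small cumulative coherence. Up to sparsity $cn(\lambda/(L\log^2n))^7$, and outside a $1/n$ fraction of supports, $\lambda$-identifiability is enough for stable recovery in polynomial time. For bounded $L$, good conditioning of any $2k$ columns gives the optimal error order $p^{k+1}n$ for bounded signals and noiseless data. The $\ell_1-\ell_2$-minimization model reaches this order when $\mu_1(k)$ is small, but on oversampled Fourier matrices its error is at least of order $p^2n$.

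The exponents in Theorem 2 are not optimized, and no claim of practical speed is made. It remains open whether the dependence on the dynamic range in Theorem 2(ii) can be removed.
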